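\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{A short proof of the high-connectivity solution of the resolvent equations for heterogeneous random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silva and Metz found that the resolvent equations of a weighted random graph reduce, at large mean degree, to one scalar equation that retains the shape of the degree distribution. We give a short and complete proof, which rests on averaging the identity $zG=1+SG$ between the resolvent and the self-energy. The spectral parameter $z$ is fixed and non-real, the rescaled degrees need only converge in distribution, and the couplings satisfy Lindeberg's condition. This condition is implicit in the original derivation and cannot be dropped. The same argument applies directly to the finite matrices, without trees or cavity equations, under a sparsity condition on the largest degrees. For negative binomial degrees we recover the leading singularity of the limiting spectral density at the origin, and we show that the regularized inverse participation ratio vanishes with the regularizer at every nonzero eigenvalue. The support of this density is unbounded for every finite shape parameter, which corrects a claim of the original work.
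\end{abstract}

\section{Introduction}

The diagonal elements of the resolvent of a random graph encode both the density of its eigenvalues and the way in which spectral weight is shared among its nodes. When the graph is locally a tree, their law obeys a pair of distributional equations. These were obtained by the cavity and replica methods \cite{Rogers2008,Kuhn2008} and justified by local weak convergence \cite{Bordenave2010}. At finite mean degree $c$ they can rarely be solved in closed form.

Extending their study of geometric degrees \cite{Metz2020}, Silva and Metz \cite{Silva2022} solved these equations for $c\to\infty$ and a general degree distribution. In their solution, a node of degree $\kappa c$ has a self-energy proportional to $\kappa$, and the constant of proportionality solves a scalar equation. They give two derivations, one by the law of large numbers and one by characteristic functions. Both are formal. They assume that the mean cavity resolvent converges, they pass to the limit in a degree-biased distribution, and they leave open whether the scalar equation singles out one solution.

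The scalar equation itself appeared earlier for graphs with given expected degrees \cite{Nadakuditi2013}. The closest rigorous work is that of Dembo, Lubetzky and Zhang \cite{Dembo2021}, who determine the limiting spectral measure of the unweighted configuration model through a chain of couplings, the moment method and free probability. For graphs with independent edges, the limit of large mean degree has been treated by moments and by a fixed-point equation in a Banach space of functions \cite{Avena2023}. Supersymmetric derivations are reviewed in \cite{Evnin2026}.

In this paper we prove the solution of \cite{Silva2022} in about a page, for fixed non-real $z$, convergent rescaled degrees and couplings that satisfy Lindeberg's condition. The simplification is that the limiting cavity distribution never has to be computed. Averaging $zG=1+SG$ over the \emph{unbiased} degree distribution produces the square of the mean cavity resolvent. The resulting equation contains only bounded quantities, so its limit is immediate. No characteristic function, Fourier inversion, moment expansion or control of the degree tails is needed, and the existence of a solution of the scalar equation comes out of the same step. A single inequality then gives uniqueness. It also replaces the special functions, the small-$z$ ansatz and the numerical evaluation by which the spectral density and the inverse participation ratio are analysed in \cite{Silva2022}.

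Several ingredients are not ours. Replacing the self-energy by its mean at fixed degree is the idea of \cite{Silva2022}. The quadratic relation between the two mean resolvents is known as a property of the limit \cite{Nadakuditi2013,Dembo2021,Silva2022}; here it is used before the limit, to prove convergence. Uniqueness by the Cauchy--Schwarz inequality is a classical argument for sample covariance matrices \cite{Silverstein1995}.

Section \ref{sec:setting} fixes the model and the assumptions. Section \ref{sec:limit} contains the theorem, its entire proof and the formulae that follow from it. Section \ref{sec:nb} treats negative binomial degrees, and section \ref{sec:summary} discusses the scope of the results. The main proof does not use the appendices. Appendix \ref{app:finite} derives the solution directly from the finite matrices, and appendix \ref{app:lind} concerns the necessity of Lindeberg's condition.

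\section{The general setting}
\label{sec:setting}

Choose a simple graph uniformly among those with degrees $k_1,\dots,k_N$. Let $c_{ij}\in\{0,1\}$ indicate its edges and let $\partial_i$ be the set of neighbours of $i$. The weighted adjacency matrix has entries $A_{ij}=c_{ij}J_{ij}$. The couplings $J_{ij}=J_{ji}$ are independent of the graph, and they are independent copies of a real variable $J$ with mean $J_0/c$ and variance $J_1^2/c$, where $J_0$ and $J_1>0$ are fixed. The resolvent is
\[
\boldsymbol G=(z-\boldsymbol A)^{-1},\qquad z=\lambda-\ii\epsilon,\quad \epsilon>0 .
\]
We write $\mathbb H=\{s:\Im s\ge0\}$. For $s\in\mathbb H$, the number $1/(z-s)$ has positive imaginary part and modulus at most $1/\epsilon$.

Let $k$ be a random degree, with distribution $p_k$ and mean $c$. Given a probability law $\mathcal Q_z$ on $\mathbb H$, take variables $g_\ell$ with law $\mathcal Q_z$ and copies $w_\ell$ of $J^2$, all independent of each other and of $k$, and put
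\[
S_n=\sum_{\ell=1}^n w_\ell g_\ell ,\qquad S_0=S_{-1}=0 .
\]
The resolvent equations state that, for bounded measurable $f$,
\begin{equation}
\label{rde}
\int f\,d\mathcal Q_z=\E\Big[\frac kc\,f\Big(\frac1{z-S_{k-1}}\Big)\Big],
\qquad
\int f\,d\mathcal P_z=\E f\Big(\frac1{z-S_k}\Big).
\end{equation}
The first is a fixed-point equation for the cavity law $\mathcal Q_z$, and it forces $|g_\ell|\le1/\epsilon$. The second defines $\mathcal P_z$, which describes $G_{ii}$ for $N\to\infty$. The law of the self-energy $S_k$ is denoted by $\mathcal W_z$. The regularized spectral density and inverse participation ratio (IPR) are
\[
\rho_\epsilon(\lambda)=\frac1\pi\int\Im g\;\mathcal P_z(dg),
\qquad
\mathcal I_\epsilon(\lambda)=\frac{\epsilon}{\pi\rho_\epsilon(\lambda)}\int|g|^2\,\mathcal P_z(dg).
\]

We write $\Rightarrow$ for convergence in distribution. As $c\to\infty$, we assume that
\begin{gather}
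k/c\Rightarrow\kappa,\quad\text{where $\kappa$ has an arbitrary law $\nu$ on $[0,\infty)$},\label{deg}\\
c\,\E[J^2;\,J^2>\delta]\to0\quad\text{for every }\delta>0 .\label{lind}
\end{gather}
Fatou's lemma gives $\E\kappa\le1$, and strict inequality is allowed.

Lindeberg's condition \eqref{lind} holds, for example, if $J=J_0/c+J_1\xi/\sqrt c$ for any fixed $\xi$ with mean zero and variance one. It is not stated in \cite{Silva2022}, but it is used there when the characteristic function is expanded to first order, and the result is false without it. Indeed, let $k=c$, and let $J=\pm1$ with probability $1/(2c)$ each and $J=0$ otherwise. Then $S_k=0$ with probability $(1-1/c)^c\to e^{-1}$, whereas the predicted limit of $S_k$ is a nonzero constant. Appendix \ref{app:lind} shows that \eqref{lind} is necessary for the conclusion of Theorem \ref{main} whenever $\E\kappa=1$, which is the case in which the limiting cavity law of \cite{Silva2022} is normalized.

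\section{The high-connectivity limit}
\label{sec:limit}

\begin{theorem}
\label{main}
Fix $z=\lambda-\ii\epsilon$ with $\epsilon>0$, and assume \eqref{deg} and \eqref{lind}. For each $c$, let $\mathcal Q_z$ be any solution of \eqref{rde}, and let $m_c$ be its mean. Then the equation
\begin{equation}
\label{fixed}
m=\E[\kappa G],\qquad\text{where}\quad G=\frac1{z-\kappa J_1^2m},
\end{equation}
has exactly one solution $m\in\mathbb H$, and as $c\to\infty$
\begin{equation}
\label{concl}
m_c\to m,\qquad (k/c,\,S_k)\Rightarrow(\kappa,\,\kappa J_1^2m).
\end{equation}
In particular, $\mathcal W_z$ converges weakly to the law of $\kappa J_1^2m$, and $\mathcal P_z$ converges weakly and with all its moments to the law of $G$. If $\E\kappa=1$, then also $\int f\,d\mathcal Q_z\to\E[\kappa f(G)]$ for bounded continuous $f$.
\end{theorem}

The number $m$ is called $\langle G\rangle$ in \cite{Silva2022}. Dividing $J$ and $z$ by $J_1$, we take $J_1=1$ in the rest of the paper. The first step involves neither graphs nor independence.

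\begin{lemma}
\label{close}
Let $K_n\ge0$ and $\Sigma_n\in\mathbb H$ be random variables with $K_n\Rightarrow\kappa$ and $\E K_n\to1$. Put $\Gamma_n=1/(z-\Sigma_n)$ and $\mu_n=\E[K_n\Gamma_n]$, and suppose that
\begin{equation}
\label{hyp}
\E|\Sigma_n-K_n\mu_n|\to0 .
\end{equation}
Then \eqref{fixed} has exactly one solution $m\in\mathbb H$, $\mu_n\to m$, and $(K_n,\Sigma_n)\Rightarrow(\kappa,\kappa m)$.
\end{lemma}

\begin{proof}
Average the identity $z\Gamma_n-1=\Sigma_n\Gamma_n$. Since $|\Gamma_n|\le1/\epsilon$, hypothesis \eqref{hyp} gives
\begin{equation}
\label{square}
\E[z\Gamma_n-1]=\mu_n^2+o(1).
\end{equation}
The sequence $\mu_n$ is bounded. Along a subsequence on which it converges to some $m\in\mathbb H$, we have $(K_n,\Sigma_n)\Rightarrow(\kappa,\kappa m)$, and \eqref{square} becomes
\[
m^2=\E[zG-1]=m\,\E[\kappa G].
\]
If $\kappa=0$ almost surely, this equation and \eqref{fixed} both say that $m=0$, and we are done. Otherwise Fatou's lemma gives $\Im m\ge\E[\kappa\Im G]>0$, and division by $m$ yields \eqref{fixed}.

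It remains to prove uniqueness, since then the whole sequence converges. For any solution in $\mathbb H$, the imaginary part of \eqref{fixed} reads $\Im m=\E[\kappa(\epsilon+\kappa\Im m)|G|^2]$. Hence $\Im m>0$ and
\begin{equation}
\label{ward}
\E|\kappa G|^2<1 .
\end{equation}
Two solutions $m,m'$ satisfy $m-m'=(m-m')\,\E[\kappa G\cdot\kappa G']$. By \eqref{ward} and the Cauchy--Schwarz inequality, the last expectation has modulus less than one. Thus $m=m'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We verify \eqref{hyp} by a variance estimate. Split each term $w_\ell g_\ell$ according to whether $w_\ell\le\delta$, and centre both parts. The first parts have variance at most $\delta\,\E J^2/\epsilon^2$, and the second parts have mean modulus at most $2\E[J^2;J^2>\delta]/\epsilon$. As $\E J^2=1/c+J_0^2/c^2$ and $\sqrt{n/c}\le1+n/c$, we get
\begin{equation}
\label{lln}
\E\Big|\sum_{\ell=1}^n\Big(w_\ell g_\ell-\frac{\E g_\ell}{c}\Big)\Big|\le\Big(1+\frac nc\Big)\frac{\theta_c}{\epsilon},
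\end{equation}
where
\[
\theta_c=\inf_{\delta>0}\Big\{\sqrt{\delta c\,\E J^2}+2c\,\E[J^2;J^2>\delta]\Big\}+\frac{J_0^2}{c}
\]
tends to zero by \eqref{lind}. Averaging \eqref{lln} over $k$, whose mean is $c$, shows that both $S_k$ and $S_{k-1}$ differ from $(k/c)m_c$ by $o(1)$ in $L^1$.

The first moment of \eqref{rde} is $m_c=\E[(k/c)/(z-S_{k-1})]$. Lemma \ref{close} therefore applies to the pair $(k/c,S_{k-1})$ and proves \eqref{concl}. The claim about $\mathcal P_z$ follows because $1/(z-s)$ is bounded and continuous on $\mathbb H$. If $\E\kappa=1$, then $k/c$ is uniformly integrable, and the claim about $\mathcal Q_z$ follows from \eqref{rde}.
\end{proof}

This completes the proof, and we now read off the explicit formulae of \cite{Silva2022}. For the rest of this section and the next, $\nu\ne\delta_0$ and all observables denote their limits as $c\to\infty$. Theorem \ref{main} gives
\begin{equation}
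\label{obs}
\rho_\epsilon(\lambda)=\frac1\pi\Im\int\frac{\nu(d\kappa)}{z-\kappa m},
\qquad
\mathcal I_\epsilon(\lambda)=\frac{\epsilon}{\pi\rho_\epsilon(\lambda)}\int\frac{\nu(d\kappa)}{|z-\kappa m|^2}.
\end{equation}
Equations \eqref{fixed} and \eqref{ward} imply $|m|<1$. From $zG=1+m\kappa G$ we then obtain
\begin{equation}
\label{L2}
\E[zG]=1+m^2,\qquad \E|zG|^2\le4,\qquad
\mathcal I_\epsilon(\lambda)\le\frac{4\epsilon}{\pi|z|^2\rho_\epsilon(\lambda)} .
\end{equation}
Write $m=a+\ii b$. The real part of \eqref{fixed} is $a(1+\E|\kappa G|^2)=\lambda\,\E[\kappa|G|^2]$, so $a$ has the sign of $\lambda$ and vanishes with it.

Suppose now that $\nu$ has a density $\nu(\kappa)$, extended by zero to negative arguments. In Cartesian coordinates, the laws of $\kappa m$ and $G$ are
\[
\mathcal W_z(s)=\frac1b\,\nu\Big(\frac{\Im s}{b}\Big)\,\delta\Big(\Re s-\frac ab\Im s\Big),
\qquad
\mathcal P_z(g)=\frac{\mathcal W_z(z-1/g)}{|g|^4}.
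\]
The local density of states (LDOS) is $y/\pi$, where $y=\Im G$. For $\lambda\ne0$ put $d=\lambda b+\epsilon a\ne0$. Since $\Im(\bar m/G)=-d$, the variable $G$ lies on the circle $d|g|^2=\Im(mg)$. This circle passes through the origin, and its top has height $y_{\rm e}=(|a|+|m|)/(2|d|)$. Let $g_\pm$ be its two points of height $y$. As $\partial G/\partial\kappa=mG^2$, the density of $y$ is
\[
P_z(y)=\sum_\pm\frac{1}{|\Im(mg_\pm^2)|}\;\nu\Big(\frac{y|g_\pm|^{-2}-\epsilon}{b}\Big),\qquad 0<y<y_{\rm e}.
\]
For $\lambda=0$ we have $y=1/(\epsilon+\kappa b)$, and hence $P_z(y)=\nu\big((y^{-1}-\epsilon)/b\big)/(by^2)$.

\section{Results for negative binomial degrees}
\label{sec:nb}

The negative binomial law with mean $c$ and shape $\alpha\in(0,\infty)$ has generating function $\E x^k=[1+c(1-x)/\alpha]^{-\alpha}$. Setting $x=e^{-t/c}$ shows that \eqref{deg} holds with the Gamma density
\begin{equation}
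\label{gamma}
\nu(\kappa)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\,\kappa^{\alpha-1}e^{-\alpha\kappa}.
\end{equation}
Inequality \eqref{ward} lets us remove the regularizer without evaluating the integral in \eqref{fixed}.

\subsection{Spectral density}

\begin{proposition}
\label{dens}
Let $\nu$ be given by \eqref{gamma}. For every $\lambda\ne0$, the limit $\rho(\lambda)=\lim_{\epsilon\to0^+}\rho_\epsilon(\lambda)$ exists and is finite and strictly positive. As $\lambda\to0$,
\[
\pi\rho(\lambda)\sim
\begin{cases}
\alpha^\alpha\,\Gamma(1-\alpha)\sin(\pi\alpha/2)\,|\lambda|^{\alpha-1}, & 0<\alpha<1,\\
\log(1/|\lambda|), & \alpha=1,\\
\alpha/(\alpha-1), & \alpha>1 .
\end{cases}
\]
\end{proposition}

\begin{proof}
Fix $\lambda\neq0$, and let $m$ be a limit point of the solution as $\epsilon\to0^+$. Along the corresponding sequence, $\kappa G$ and $G$ converge almost surely and are bounded in $L^2$. Hence \eqref{fixed}, the bound $\E|\kappa G|^2\le1$ and the first two relations of \eqref{L2} persist at $\epsilon=0$.

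The value $m=0$ does not solve \eqref{fixed}. Any other real value has the sign of $\lambda$, so it puts a pole of $G$ at $\kappa=\lambda/m>0$ and makes $\E|\kappa G|^2$ infinite. Thus $\Im m>0$. Two distinct limit points would give $\E[\kappa G\cdot\kappa G']=1$. Equality in the Cauchy--Schwarz inequality would then force $G'=\bar G$, although both $G$ and $G'$ have positive imaginary part. So the limit exists, and
\begin{equation}
\label{rho}
\pi\rho(\lambda)=\E\,\frac{\kappa\Im m}{|\lambda-\kappa m|^2}>0 .
\end{equation}

Next let $z\to0$ with $z\ne0$ and $\epsilon\ge0$, and let $m_0$ be a limit point of $m$. The bound $\E|\kappa G|^2\le1$ and Fatou's lemma exclude $m_0=0$. Then $zG\to0$ almost surely, and \eqref{L2} gives $1+m_0^2=0$. Therefore $m\to\ii$. It follows that $|\lambda-\kappa m|^2/(\lambda^2+\kappa^2)\to1$ uniformly in $\kappa$, and \eqref{rho} becomes
\[
\pi\rho(\lambda)\sim\int_0^\infty\frac{\kappa\,\nu(\kappa)}{\lambda^2+\kappa^2}\,d\kappa .
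\]
For $\alpha>1$ this integral tends to $\E\kappa^{-1}=\alpha/(\alpha-1)$. For $\alpha=1$ it equals $\log(1/|\lambda|)+O(1)$. For $\alpha<1$, substitute $\kappa=|\lambda|t$ and use dominated convergence together with
\[
\int_0^\infty\frac{t^\alpha\,dt}{1+t^2}=\frac{\pi}{2\cos(\pi\alpha/2)}=\Gamma(\alpha)\Gamma(1-\alpha)\sin(\pi\alpha/2).\qedhere
\]
\end{proof}

The two divergences agree with the leading terms found in \cite{Metz2020,Silva2022}. The positivity of $\rho$, however, contradicts the statement in \cite{Silva2022} that the support is bounded for large finite $\alpha$. That statement comes from an expansion in $1/\alpha$ truncated at first order, which loses the tail of $\nu$. Unbounded support was already found for $\alpha=1$ in \cite{Metz2020}, and a general description of the support is given in \cite{Dembo2021}.

\subsection{The inverse participation ratio and the local density of states}

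Proposition \ref{dens} and \eqref{L2} give, for every $\alpha$ and every $\lambda\ne0$,
\[
\mathcal I_\epsilon(\lambda)=O(\epsilon)\qquad(\epsilon\to0^+).
\]
This is the criterion for extended states that is checked numerically in \cite{Silva2022}.

At $\lambda=0$, the limit $m\to\ii$ shows that $y=\Im G\to1/\kappa$ as $\epsilon\to0^+$. The limiting law of $y$ has density
\[
P_0(y)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\,\frac{e^{-\alpha/y}}{y^{\alpha+1}} .
\]
Its moment of order $q>0$ equals $\alpha^q\Gamma(\alpha-q)/\Gamma(\alpha)$ for $q<\alpha$ and is infinite otherwise.

\section{Summary and discussion}
\label{sec:summary}

Under \eqref{deg} and \eqref{lind}, the high-connectivity solution follows from the variance estimate \eqref{lln}, the averaged identity \eqref{square} and the inequality \eqref{ward}. To obtain \eqref{concl}, we used the cavity equation only through its first moment and the bound $|g_\ell|\le1/\epsilon$. This is why the argument carries over to finite graphs with short cycles, as appendix \ref{app:finite} shows.

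Throughout, $\epsilon$ is sent to zero after $N$ and $c$ have been sent to infinity. The bound on the IPR concerns the regularized quantity in this order of limits, and it does not prove that individual eigenvectors of a finite matrix are delocalized. The distinction matters near $\lambda=0$, where Tapias and Sollich \cite{Tapias2023} report multifractal eigenvectors for $\alpha<1$.

\appendix

\section{Calculation based on the finite matrices}
\label{app:finite}

Theorem \ref{main} starts from the resolvent equations, as does \cite{Silva2022}. Here we reach the same solution from the definition of $\boldsymbol A$, so that no result on local weak convergence has to be quoted. For a graphical degree sequence, let $M=\sum_ik_i$ and $\kappa_i=k_i/c$, and let $L$ be the sum of the $k_{\max}+1$ largest degrees.

\begin{theorem}
\label{finite}
Fix $z=\lambda-\ii\epsilon$ with $\epsilon>0$, and let $N,c\to\infty$ together. Assume that \eqref{lind} holds, that the empirical law of the $\kappa_i$ converges weakly to $\nu$, that $M/(Nc)\to1$, and that $L=o(M)$. Then, for bounded continuous $f$ and with $G$ as in \eqref{fixed},
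\[
\frac1N\sum_{i=1}^Nf(\kappa_i,G_{ii})\to\E f(\kappa,G)\qquad\text{in probability}.
\]
\end{theorem}

This includes the order of limits of \cite{Silva2022}, in which $N\to\infty$ first. Indeed, suppose that at fixed $c$ the empirical degree distribution and its mean converge to $p_k$ and $c$. The degrees are then uniformly integrable, so $k_{\max}=o(N)$ and hence $L=o(N)$. Under \eqref{deg} and \eqref{lind}, the hypotheses therefore hold whenever $N$ grows fast enough with $c$. The theorem uses the scaling of the couplings in section \ref{sec:setting}, and it does not cover the unweighted matrices of \cite{Dembo2021}.

The only property of the graph that we need is that all its cuts have nearly their typical size. Cut conditions were used for limiting spectra by Zhu \cite{Zhu2020}. We verify ours by the switching method \cite{McKay1985}, with essentially the degree parameter of Gao and Ohapkin \cite{Gao2023}.

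\begin{lemma}
\label{cut}
Let $B_{ij}=c_{ij}-k_ik_j/M$. If $M/N\to\infty$ and $L=o(M)$, then the supremum of $\|\boldsymbol Bx\|_1/M$ over all $x\in\mathbb C^N$ with $\|x\|_\infty\le1$ tends to zero in probability.
\end{lemma}

\begin{proof}
Fix a set $U$ of nodes, and put $u=\sum_{i\in U}k_i$, $v=M-u$ and $t_0=uv/M$. Let $n_t$ count the graphs with the given degrees in which exactly $t$ edges leave $U$.

A switching replaces an ordered pair of such edges $ij$, $i'j'$, where $i,i'\in U$, by the edges $ii'$ and $jj'$. It lowers $t$ by two. There are $t^2$ ways to choose the pair. For the inverse move there are $(u-t+2)(v-t+2)$ ways to choose one oriented edge inside $U$ and one outside. In either direction, once the first edge is chosen, at most $2L$ choices of the second produce a loop or an edge that is already present. Counting the valid moves in both directions gives, for $2\le t\le\min(u,v)$,
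\[
n_t\,\phi_t=n_{t-2}\,\psi_t,\qquad 0\le\phi_t,\psi_t\le M^2,\qquad |\phi_t-\psi_t-M(t-t_0)|\le4ML .
\]
Here $\phi_t$ and $\psi_t$ are the mean numbers of valid moves, taken equal to the above numbers of choices if a class is empty, and we used $t^2-(u-t)(v-t)=M(t-t_0)$.

Fix $\delta\in(0,1)$, and let $N$ be so large that $4L\le\delta M$. Then $n_t\le(1-\delta)n_{t-2}$ if $t\ge t_0+2\delta M$, and $n_{t-2}\le(1-\delta)n_t$ if $t\le t_0-2\delta M$. Iterating towards $t_0$, we see that each value of $t$ with $|t-t_0|\ge4\delta M$ has probability at most $(1-\delta)^{\lfloor\delta M\rfloor}$. There are at most $2^NM$ pairs $(U,t)$, and $M/N\to\infty$. Hence $q(U):=1_U^T\boldsymbol B1_U=t_0-t$ satisfies $\max_U|q(U)|/M\to0$ in probability.

Finally, the identity
\[
2\cdot1_U^T\boldsymbol B1_V=q(U\cup V)+q(U\cap V)-q(U\setminus V)-q(V\setminus U)
\]
gives $\|\boldsymbol B1_V\|_1\le4\max|q|$. The real and imaginary parts of $x$ are convex combinations of vectors $1_V-1_{V^c}$, so $\|\boldsymbol Bx\|_1\le16\max|q|$.
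\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $\boldsymbol G^{(i)}$ be the resolvent with node $i$ deleted. On any graph, the Schur complement formula reads
\[
G_{ii}=\frac1{z-\Sigma_i},\qquad \Sigma_i=\sum_{j,l\in\partial_i}J_{ij}G^{(i)}_{jl}J_{il}\in\mathbb H .
\]
Condition on the graph and on the couplings away from $i$, which fixes $\boldsymbol G^{(i)}$.

The terms with $j\ne l$ sum to $h^T\boldsymbol Rh$, where $h=(J_{ij})_{j\in\partial_i}$. The matrix $\boldsymbol R$ is symmetric with zero diagonal, $\|\boldsymbol R\|\le2/\epsilon$, and $\sum_{j,l}|R_{jl}|^2\le k_i/\epsilon^2$. With $\xi=h-\E h$ we have
\[
\E|\xi^T\boldsymbol R\xi|^2\le\frac{2\kappa_i}{c\,\epsilon^2},
\qquad
\E|h^T\boldsymbol Rh-\xi^T\boldsymbol R\xi|\le\|\boldsymbol R\|\,\|\E h\|\,\E\|h+\xi\|=O\Big(\frac{\kappa_i}{\sqrt c}\Big).
\]
The terms with $j=l$ are covered by \eqref{lln}, whose proof applies unchanged to the constants $g_j=G^{(i)}_{jj}$. Moreover, the standard resolvent identities give
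\[
\sum_{j\ne i}|G_{jj}-G_{jj}^{(i)}|=\sum_{j\ne i}\frac{|G_{ij}|^2}{|G_{ii}|}\le\frac{\Im G_{ii}}{\epsilon|G_{ii}|}\le\frac1\epsilon .
\]
Together, these bounds show that $\E|\Sigma_i-c^{-1}\sum_{j\in\partial_i}G_{jj}|\le(1+\kappa_i)\,o(1)$, uniformly in $i$.

Now apply Lemma \ref{cut} with $x_j=\epsilon G_{jj}$, and use $M/(Nc)\to1$. With $\mu_N=N^{-1}\sum_j\kappa_jG_{jj}$, we obtain
\[
\frac1N\sum_{i=1}^N|\Sigma_i-\kappa_i\mu_N|\to0\qquad\text{in probability}.
\]
Every subsequence has a further subsequence on which this convergence is almost sure. For almost every realization it is then hypothesis \eqref{hyp} for the pair $(\kappa_i,\Sigma_i)$ at a uniformly chosen node $i$, and Lemma \ref{close} completes the proof.
\end{proof}

\section{Necessity of Lindeberg's condition}
\label{app:lind}

Suppose that $\E\kappa=1$ and that \eqref{concl} holds, with $b=\Im m>0$. We deduce \eqref{lind}. Put $X_\ell=w_\ell\Im g_\ell$ and $T_n=\Im S_n$. The nonnegative variables $k/c$ and $T_k$ converge in distribution, and their means converge to the means $1$ and $b$ of their limits. Both are therefore uniformly integrable.

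Fix $\delta>0$, and let $\mathcal E_n$ be the event $|T_n-bk/c|\le\delta$. By \eqref{concl} and $\E X_1\to0$, both $\mathcal E_k$ and $\mathcal E_{k-1}$ have probability tending to one. If $\mathcal E_{k-1}$ holds and $X_k>2\delta$, then $\mathcal E_k$ fails. By the symmetry among the summands,
\[
\E[T_k;\text{not }\mathcal E_k]=\E[kX_k;\text{not }\mathcal E_k]\ge c\,\E[X_1;X_1>2\delta]\;\E[k/c;\mathcal E_{k-1}].
\]
The left side tends to zero and the last factor tends to one, so $c\,\E[X_1;X_1>2\delta]\to0$. By independence,
\[
\E[X_1;X_1>2\delta]\ge\E[\Im g_1;\Im g_1>b/2]\;\E[J^2;J^2>4\delta/b].
\]
The first factor on the right is at least $\Im m_c-b/2$, which tends to $b/2$. Since $\delta$ is arbitrary, \eqref{lind} follows.

\begin{thebibliography}{99}

\bibitem{Rogers2008} Rogers T, P\'erez Castillo I, K\"uhn R and Takeda K 2008 Cavity approach to the spectral density of sparse symmetric random matrices {\it Phys. Rev. E} {\bf 78} 031116

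\bibitem{Kuhn2008} K\"uhn R 2008 Spectra of sparse random matrices {\it J. Phys. A: Math. Theor.} {\bf 41} 295002

\bibitem{Bordenave2010} Bordenave C and Lelarge M 2010 Resolvent of large random graphs {\it Random Struct. Algorithms} {\bf 37} 332--352

\bibitem{Metz2020} Metz F L and Silva J D 2020 Spectral density of dense random networks and the breakdown of the Wigner semicircle law {\it Phys. Rev. Research} {\bf 2} 043116

\bibitem{Silva2022} Silva J D and Metz F L 2022 Analytic solution of the resolvent equations for heterogeneous random graphs: spectral and localization properties {\it J. Phys. Complex.} {\bf 3} 045012 (arXiv:2209.06805)

\bibitem{Nadakuditi2013} Nadakuditi R R and Newman M E J 2013 Spectra of random graphs with arbitrary expected degrees {\it Phys. Rev. E} {\bf 87} 012803

\bibitem{Dembo2021} Dembo A, Lubetzky E and Zhang Y 2021 Empirical spectral distributions of sparse random graphs {\it In and Out of Equilibrium 3: Celebrating Vladas Sidoravicius} pp 319--345 (arXiv:1610.05186)

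\bibitem{Avena2023} Avena L, Hazra R S and Malhotra N 2023 Limiting spectra of inhomogeneous random graphs, arXiv:2312.02805

\bibitem{Evnin2026} Evnin O 2026 Supersymmetric transfer operators, functional saddle points and sparse random matrices, arXiv:2612.14776

\bibitem{Silverstein1995} Silverstein J W and Bai Z D 1995 On the empirical distribution of eigenvalues of a class of large dimensional random matrices {\it J. Multivariate Anal.} {\bf 54} 175--192

\bibitem{Tapias2023} Tapias D and Sollich P 2023 Multifractality and statistical localization in highly heterogeneous random networks {\it Europhys. Lett.} {\bf 144} 41001

\bibitem{Zhu2020} Zhu Y 2020 A graphon approach to limiting spectral distributions of Wigner-type matrices {\it Random Struct. Algorithms} {\bf 56} 251--279

\bibitem{McKay1985} McKay B D 1985 Asymptotics for symmetric 0-1 matrices with prescribed row sums {\it Ars Combin.} {\bf 19A} 15--25

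\bibitem{Gao2023} Gao P and Ohapkin Y 2023 Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity {\it Random Struct. Algorithms} {\bf 62} 911--934

\end{thebibliography}

\end{document}
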